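# The critical condition number for structure-adaptive multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure-adaptive Benjamini–Hochberg algorithm (SABHA) of Li and Barber learns weights from the large p-values, within a class of small Rademacher complexity. Under dependence, its false discovery rate (FDR) guarantee requires many discoveries. We determine which classes remain safe when discoveries may be few. Consider $n$ Gaussian statistics whose correlation matrix has condition number at most $\kappa$, and let $\rho=(\kappa-1)/(\kappa+1)$. Lists of at least $k=o(n)$ discoveries are asymptotically valid at every level exactly when the class cannot overfit a random subset of $n^{1-\rho^2}k^{\rho^2}$ hypotheses, up to an arbitrarily small change in $\rho$. The upper bound is finite-sample, and the lower bound holds for every class. Each type of structure therefore has a critical condition number, which its Rademacher complexity does not determine. We compute it for ordered, grouped, and low total variation structures. For $\sqrt n$ equal groups, it is $3+2\sqrt2$.

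## 1 Introduction

Weighted multiple testing gains power by relaxing the rejection threshold where signals seem common. When the weights are learned from the p-values under test, something must stop them from following the noise. SABHA [14] uses two safeguards. The weights see only the p-values above a threshold $\tau$, and they belong to a class of small Rademacher complexity.

For independent uniform nulls, these safeguards suffice however many discoveries are made. For correlated z-scores with a bounded condition number, the bound in [14] is informative only if the number of discoveries is much larger than $\sqrt{n\log n}$. This leaves out the global null and very sparse alternatives. We ask how much dependence a given structure can tolerate when nothing is assumed about the signals.

The following heuristic explains why the answer depends on the structure. With $k$ discoveries, a false rejection has a z-score near $z=\sqrt{2\log(n/k)}$. Suppose this score has correlation $\rho$ with a standardized predictor built from the other scores. The predictor is then near $\rho z$, which places it in the top fraction $(k/n)^{\rho^2}$ of its distribution. So the visible p-values can identify a list of about
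$$s=n^{1-\rho^2}k^{\rho^2}$$
candidates that contains nearly every potential false discovery. If the class can raise the weights on this list, it can inflate the FDR while changing only a vanishing fraction of the weights.

We prove that this is the only obstruction, and that it applies to every class able to favor such a list.

**Outline** Section 2 reviews earlier work and defines the procedure. Section 3 states the upper and lower bounds, and Section 4 evaluates them for three structures. Section 5 proves the upper bound, and Section 6 discusses what remains open. The lower bound and the examples are proved in the Appendix.

## 2 Setting

### 2.1 Background: FDR control under dependence

**Unweighted procedures** The Benjamini–Hochberg (BH) procedure controls the FDR under independence and positive regression dependence [2, 3]. It can fail under general Gaussian dependence [7, 13]. Clarke and Hall [6] explain its robustness to weak dependence for light-tailed statistics, and Shang and Guo [19] give dimension-free bounds under decaying correlations. When the dependence is known, exact control can be restored by conditional calibration [10], or by adjusting for the multiple correlation of each statistic with the rest [18].

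**Learned weights** Asymptotic guarantees under weak dependence are available for an estimated null proportion [20] and for a fixed number of groups [8, 11], with a nonvanishing proportion of signals. Cai et al. [4] treat kernel-smoothed weights, assuming a growing number of strong signals. Finite-sample guarantees are available when the weights come from independent folds [12] or separate data [15].

The closest result to ours is Theorem 2 of Li and Barber [14], which covers general classes and does not require the small p-values to be hidden. It controls the FDR when there are at least $cn$ discoveries with high probability and the Rademacher complexity is $o(c/\sqrt{\log n})$. It gives no converse.

### 2.2 The procedure and the model

Fix $\alpha,\tau,\epsilon\in(0,1)$ and put $b=1/\epsilon$. A *class* is a set $\mathcal W\subseteq[1,b]^n$ containing $\mathbf 1$. In the notation of [14], $\mathcal W=\mathcal Q_{\rm inv}$ and $w_i=1/q_i$. A measurable rule $\widehat w=\widehat w(P)\in\mathcal W$ is *admissible* if
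$$\widehat w\text{ is a function of }(P_i\mathbb 1\{P_i>\tau\})_{i\le n},\tag{1}$$
$$\widehat w=\mathbf 1\quad\text{or}\quad\sum_i\widehat w_i\mathbb 1\{P_i>\tau\}\le n(1-\tau).\tag{2}$$

**Definition 1** (SABHA [14]). *Let $t_k=\alpha k/n$ and $N_k=\#\{i:P_i\le t_k\widehat w_i\wedge\tau\}$. Set $\widehat k=\max\{0\le k\le n:N_k\ge k\}$, and reject the $\widehat k$ hypotheses counted by $N_{\widehat k}$.*

Let $\mathcal H_0$ be the set of nulls, and let $F_k$ be the number of nulls counted by $N_k$. The false discovery proportion is $\mathrm{FDP}=F_{\widehat k}/(\widehat k\vee1)$. For $c\in[1/n,1]$, define
$$\mathrm{FDR}_c=\mathbb E\big[\mathrm{FDP}\cdot\mathbb 1\{\widehat k\ge cn\}\big].$$
This is the FDR of the procedure that discards lists shorter than $cn$. In particular, $\mathrm{FDR}_{1/n}$ is the FDR of SABHA itself.

Our model is
$$P_i=f_i(Z_i),\qquad Z\sim\mathcal N(0,\Sigma),\qquad\Sigma_{ii}=1,\qquad\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa.\tag{3}$$
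For a null, $f_i(z)$ is $\bar\Phi(z)$ or $2\bar\Phi(|z|)$, where $\bar\Phi=1-\Phi$. For a non-null, $f_i$ is any measurable map into $[0,1]$.

We write $\mathrm{FDR}^*_c(\mathcal W,\kappa)$ for the supremum of $\mathrm{FDR}_c$ over these models and all admissible rules. Throughout, $\kappa>1$ and
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad\sigma^2=1-\rho^2=\frac{4\kappa}{(1+\kappa)^2}.$$

## 3 Results on false discovery control

The Rademacher complexity is $\mathrm{Rad}(\mathcal W)=\frac1n\mathbb E\sup_{w\in\mathcal W}|\langle w,\xi\rangle|$, where the $\xi_i$ are independent uniform signs. We will need a biased version,
$$\mathrm{Rad}_p(\mathcal W)=\mathbb E\sup_{w\in\mathcal W}\frac1n\sum_i\Big(\frac{B_i}p-1\Big)w_i,\qquad B_i\overset{\rm iid}\sim\mathrm{Bernoulli}(p).$$
This is the expected supremum of a selector process [21]. It measures how far the average weight on a random subset of about $np$ hypotheses can exceed the overall average $\bar w=\frac1n\sum_iw_i$.

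Subtracting $\mathbf 1$ from every $w$ leaves $\mathrm{Rad}_p$ unchanged, which gives the first two of the following relations:
$$0\le\mathrm{Rad}_p\le b-1,\qquad\mathrm{Rad}\le2\,\mathrm{Rad}_{1/2}+n^{-1/2},\qquad\mathrm{Rad}_p\le\mathrm{Rad}/p.\tag{4}$$
The third follows from the cube lemma [14, Lemma 4]. That lemma says that replacing the $\xi_i$ by independent centered variables in $[-1,1]$ cannot increase $\mathrm{Rad}$.

For comparison with what follows, suppose that $\Sigma=I$. Write $P_{i\to0}$ for $P$ with its $i$th entry set to zero. The usual leave-one-out argument [9], followed by (1), (2) and the cube lemma, gives
$$\mathrm{FDR}\le\frac\alpha n\sum_{i\in\mathcal H_0}\mathbb E\,\widehat w_i(P_{i\to0})=\frac{\alpha}{n\tau}\mathbb E\sum_{i\in\mathcal H_0}\widehat w_i\mathbb 1\{P_i\le\tau\}\le\alpha\Big(1+\frac{\mathrm{Rad}(\mathcal W)}{\tau(1-\tau)}\Big).\tag{5}$$
This is a version of [14, Theorem 1].

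### 3.1 FDR control with any number of discoveries

Under dependence, a bound of the same form holds with the biased complexity.

**Theorem 1.** *Fix $r\in(\rho^2,1)$. There are $C,\delta>0$, depending only on $\alpha,\tau,\epsilon,\kappa,r$, such that for every $n$, every class $\mathcal W$ and every $c\in[1/n,1]$,*
$$\mathrm{FDR}^*_c(\mathcal W,\kappa)\le\alpha\Big(1+\frac{\mathrm{Rad}_{c^r}(\mathcal W)}{1-\tau}\Big)+Cc^\delta,\tag{6}$$
$$\mathrm{FDR}^*_c(\mathcal W,\kappa)\le\alpha\big(1+\mathrm{Rad}_{c^r}(\mathcal W)\big)+C\big(c^\delta+\mathrm{Rad}(\mathcal W)^{1/4}\big).\tag{7}$$

At $c=1/n$, the theorem bounds the FDR with no condition on the number or strength of the signals. By (4), it also gives $\mathrm{FDR}^*_c\le\alpha+o(1)$ whenever $c\to0$ and $\mathrm{Rad}(\mathcal W)=o(c^r)$.

### 3.2 A converse for every class

Both the complexity measure and the exponent in Theorem 1 are forced.

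**Theorem 2.** *Fix $r\in(0,\rho^2)$ and suppose $\alpha<\epsilon\tau$. Let $c=c_n\in[1/n,1]$ tend to zero. For any sequence of classes $\mathcal W=\mathcal W_n$, with $\mu(\mathcal W)=\sup_{w\in\mathcal W}\bar w\le b$,*
$$\mathrm{FDR}^*_c(\mathcal W,\kappa)\ge\alpha\Big(1+\frac{\mathrm{Rad}_{c^r}(\mathcal W)}{\mu(\mathcal W)}\Big)-o(1).$$

Taking $c=1/n$ in the two theorems gives our main conclusion.

**Corollary 1** (Critical condition number). *For any sequence of classes, define*
$$r_*=\sup\{r\in(0,1):\mathrm{Rad}_{n^{-r}}(\mathcal W_n)\to0\},\qquad\kappa_*=\frac{1+\sqrt{r_*}}{1-\sqrt{r_*}}\in[1,\infty],$$
*with $\sup\emptyset=0$.*

- *If $\kappa<\kappa_*$, then $\limsup_n\mathrm{FDR}^*_{1/n}(\mathcal W_n,\kappa)\le\alpha$ for every $\alpha$.*
- *If $\kappa>\kappa_*$, then $\limsup_n\mathrm{FDR}^*_{1/n}(\mathcal W_n,\kappa)>\alpha$ for every $\alpha<\epsilon\tau$.*

**Comments on assumptions** The proof of Theorem 1 uses the value of $\rho$ only through the inequality $\mathrm{Var}(Z_i\mid Z_{-i})\ge1-\rho^2$. For a particular family of matrices, $\rho^2$ may therefore be replaced by any upper bound in $(0,1)$ on the squared multiple correlations.

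Uniform nulls cannot be replaced by arbitrary super-uniform ones, even under independence. Take $\alpha<\tau=1/2$, with $n/2$ non-null p-values equal to $1/2$. Let each null p-value equal $\alpha b/n$ with probability $\alpha b/n$, and $1$ otherwise. Give weight $b$ to the first null with $P_i\le\tau$, and weight $1$ to everything else. This rule is admissible for a class with $\mathrm{Rad}\le n^{-1/2}+b/n$, yet its FDR tends to $1-e^{-\alpha b/2}$. Thus the super-uniform case of [14, Theorem 1], as stated in the arXiv version, needs a further assumption. Our proofs do not use the FDR bounds of [14].

## 4 Applications to three types of structure

We now evaluate the bounds for the structures studied in [14]. In this section, $c=c_n\in[1/n,1]$ tends to zero, and $0<r_-<\rho^2<r_+<1$ are fixed. Lower bounds derived from Theorem 2 assume $\alpha<\epsilon\tau$. The proofs are in Appendix B.

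### 4.1 Ordered structure

**Proposition 1.** *For $\mathcal W=\{w:b\ge w_1\ge\dots\ge w_n\ge1\}$, we have $\mathrm{Rad}_p\le2b/\sqrt{np}$. Hence $\kappa_*=\infty$, and $\mathrm{FDR}\le\alpha+Cn^{-\delta}$ for each fixed $\kappa$.*

This class has Rademacher complexity of order $n^{-1/2}$, the smallest possible order. So does the class of vectors with at most $\sqrt n$ entries different from $1$. For the latter class, however, $\mathrm{Rad}_{n^{-r}}$ tends to $0$ when $r<1/2$ and to $b-1$ when $1/2<r<1$. Its critical condition number is only $3+2\sqrt2$.

### 4.2 Group structure

Let $\mathcal W$ consist of the vectors that are constant on each of $d$ groups, of sizes $n_1,\dots,n_d$. Here we obtain the exact limit of the worst-case FDR.

**Proposition 2.** *We have*
$$\mathrm{Rad}_p(\mathcal W)\le\frac{b-1}n\sum_j\min\Big\{n_j,\sqrt{n_j/p}\Big\}.\tag{8}$$
*Suppose $\min_jn_j\to\infty$. Suppose also that a fraction $\nu+o(1)$ of the hypotheses lie in groups of size at most $c^{-r_-}$, and a fraction $1-\nu+o(1)$ lie in groups of size at least $c^{-r_+}$. Then*
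$$\mathrm{FDR}^*_c(\mathcal W,\kappa)\to\alpha\,(1-\nu+\nu/\epsilon).$$

For $n^\beta$ equal groups, with $0<\beta<1$, this gives
$$\kappa_*=\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}}.\tag{9}$$
At this value, the limiting worst-case FDR jumps from $\alpha$ to $\alpha/\epsilon$.

**The maximum likelihood rule** The rule behind Theorem 2 is tailored to $\Sigma$. With much smaller groups, the failure also occurs for the rule proposed in [14]. That rule maximizes
$$\sum_i\Big[\mathbb 1\{P_i>\tau\}\log\frac{1-\tau}{w_i}+\mathbb 1\{P_i\le\tau\}\log\Big(1-\frac{1-\tau}{w_i}\Big)\Big]$$
over those $w\in\mathcal W$ that satisfy the inequality in (2). It returns $\mathbf 1$ if there are none.

**Proposition 3.** *Take $d\to\infty$ independent groups of size $g=\lfloor(\log d)^{1/5}\rfloor$, with correlation $g^{-2}$ within each group. Let all hypotheses be null and all tests one-sided. Then the condition number tends to $1$ and $\mathrm{Rad}(\mathcal W)\to0$. Nevertheless, for every $\alpha$, the maximum likelihood rule satisfies*
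$$\liminf\mathrm{FDR}\ge\tfrac12\big(1-e^{-\alpha/\epsilon}\big).$$

At $\alpha=\epsilon=0.1$, this bound exceeds $0.31$. With the correlations set to zero, (5) bounds the limiting FDR by $0.1$.

### 4.3 Low total variation

Fix a connected graph on $[n]$ with edge set $E$, and let $m\ge1$. Writing $q_i=1/w_i$, define $\mathcal W$ by either of the constraints
$$\sum_{(i,j)\in E}|q_i-q_j|\le m,\qquad\sum_{(i,j)\in E}\mathbb 1\{q_i\ne q_j\}\le m.$$

**Proposition 4.** *For either class, $\mathrm{Rad}_p\le6b^2(m/(np))^{1/3}$. If $m\le nc^{r_+}$, then $\limsup\mathrm{FDR}^*_c\le\alpha$. If the degrees are bounded and $nc^{r_-}\le m=o(n)$, then $\mathrm{FDR}^*_c\to\alpha/\epsilon$.*

For $m=n^\beta$, the critical condition number is again (9), on every connected graph of bounded degree.

## 5 Proof of the upper bound

### 5.1 A cube lemma for dependent variables

We begin with an analogue of the cube lemma that allows dependence, large values, and nonlinear functions of the weights.

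Let $\Xi_1,\dots,\Xi_n$ be standard Gaussian vectors in $\mathbb R^2$ that are jointly Gaussian with covariance at most $\lambda I$. Chen, Dafnis and Paouris [5, Theorem 1] prove that, for nonnegative measurable $h_i$,
$$\mathbb E\prod_ih_i(\Xi_i)\le\prod_i\big(\mathbb E\,h_i(\Xi_i)^\lambda\big)^{1/\lambda}.\tag{10}$$

**Lemma 1.** *For $i,k\in[n]$ and $v\in(0,b)$, let $Y_{i,k}(v)\in[0,M]$ be a measurable function of $(v,\Xi_i)$, where $M\ge1$ and $\mathbb EY_{i,k}(v)\le1$. Let $p\in[1/n,1]$, and suppose $\gamma:=2\lambda Mp\log(e/p)\le1$. Then every random $\widehat w\in\mathcal W$ satisfies*
$$\mathbb E\Big(\max_k\frac1n\sum_i\int_0^{\widehat w_i}(Y_{i,k}(v)-1)\,dv-\mathrm{Rad}_p(\mathcal W)\Big)_+\le2b\sqrt\gamma.$$

*Proof.* Let $K$ be a maximizing index when the positive part is nonzero, and let $K=0$ otherwise. Put $Y_{i,0}\equiv1$.

We construct Bernoulli variables that select the large weights. Let $\mathcal F_i$ be generated by $K,B_1,\dots,B_i$. Given $\mathcal F_{i-1}$, let $B_i$ indicate that $\widehat w_i$ lies in the top fraction $p$ of its conditional distribution, with ties broken by fresh randomness. Then the $B_i$ are i.i.d. Bernoulli$(p)$ and independent of $K$. Writing $H_i(v)=\Pr(\widehat w_i>v\mid\mathcal F_{i-1})$, we have
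$$\mathbb E\big[p^{-1}B_i\mathbb 1\{\widehat w_i>v\}\mid\mathcal F_{i-1}\big]=\min\{1,H_i(v)/p\}.$$
Let $m_i(v)=\mathbb E[Y_{i,K}(v)\mid\mathcal F_{i-1}]$. Since $M\le1/p$,
$$\mathbb E\big[Y_{i,K}(v)\mathbb 1\{\widehat w_i>v\}\mid\mathcal F_{i-1}\big]\le\min\{m_i(v),H_i(v)/p\}.$$
The second display exceeds the first by at most $(m_i(v)-1)_+$. Multiply this comparison by $\mathbb 1\{K\ne0\}$, integrate over $v$, and sum over $i$. By the independence of $B$ and $K$,
$$\mathbb E\Big[\mathbb 1\{K\ne0\}\frac1n\sum_i(B_i/p-1)\widehat w_i\Big]\le\Pr(K\ne0)\,\mathrm{Rad}_p(\mathcal W).$$
The expectation in the lemma is therefore at most
$$\frac1n\int_0^b\sum_i\mathbb E(m_i(v)-1)_+\,dv.\tag{11}$$

Fix $v$. The set $S=\{i:m_i(v)>1\}$ is a function of $T=(K,B)$, and $\{i\in S\}\in\mathcal F_{i-1}$. Hence the integrand in (11) equals $\mathbb EW_T$, where for each possible value $t$ of $T$,
$$W_t=\sum_{i\in S(t)}\big(Y_{i,K(t)}(v)-1\big).$$
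For $0<\theta\le1/(\lambda M)$, combine (10) with $e^x\le1+x+x^2$ on $[0,1]$ and $\mathbb EY_{i,k}(v)^2\le M$. This gives $\log\mathbb Ee^{\theta W_t}\le\lambda\theta^2Mn$.

We finish with the entropy bound on selection bias, as in Russo and Zou [17]. Let $\pi$ be the mass function of $T$, and $\mathrm{Ent}(T)$ its Shannon entropy. By Jensen's inequality,
$$\theta\,\mathbb EW_T-\mathrm{Ent}(T)\le\log\mathbb E\big[\pi(T)e^{\theta W_T}\big]\le\log\sum_t\pi(t)\,\mathbb Ee^{\theta W_t}\le\lambda\theta^2Mn.$$
Since $p\ge1/n$,
$$\mathrm{Ent}(T)\le\log(n+1)+np\log(e/p)\le n\gamma/(\lambda M).$$
Taking $\theta=\sqrt\gamma/(\lambda M)$ yields $\mathbb EW_T\le2n\sqrt\gamma$. Substitute this in (11). □

### 5.2 Proof of Theorem 1

Constants $C,\delta>0$ may change from line to line. For $p'\in[1/n,1]$, put
$$A=1+\mathrm{Rad}_{c^r}(\mathcal W)+\frac\tau{1-\tau}\mathrm{Rad}_{p'}(\mathcal W).$$
We will show that
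$$\mathrm{FDR}_c\le\alpha A+C\big(c^\delta+p'^{1/3}\big).\tag{12}$$
Choosing $p'=c^r$ gives (6). Choosing $p'=1\wedge\mathrm{Rad}(\mathcal W)^{3/4}$ and using (4) gives (7); this choice is allowed because $\mathrm{Rad}(\mathcal W)\ge1/n$. By enlarging $C$, we may assume that $c$ and $p'$ are small, and hence that $n$ is large.

#### 5.2.1 The predictable part of a z-score

Let $\Theta=\Sigma^{-1}$. The Kantorovich inequality gives $\Sigma_{ii}\Theta_{ii}\le(1+\kappa)^2/(4\kappa)$, so $\sigma^2\Theta_{ii}\le1$. With independent auxiliary standard normals $G_i$, define
$$V_i=\sigma(\Theta Z)_i+\sqrt{1-\sigma^2\Theta_{ii}}\,G_i,\qquad U_i=(Z_i-\sigma V_i)/\rho.$$
We have $\mathrm{Var}(V_i)=1$ and $\mathrm{Cov}(V_i,Z_j)=\sigma\mathbb 1\{i=j\}$. It follows that $\Xi_i=(U_i,V_i)$ is standard Gaussian, and
$$Z_i=\rho U_i+\sigma V_i,\qquad V_i\text{ is independent of }(U_i,Z_{-i}).\tag{13}$$
The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. So the joint covariance of the $\Xi_i$ is at most $\lambda I$, for a constant $\lambda$ depending only on $\kappa$ and $\rho$.

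Choose $\rho^2<r_1<r_2<r$, and set $L=\log(1/c)$ and $u_0=\sqrt{2r_2L}$. For a null $i$, let
$$I_{i,k}=\mathbb 1\{P_i\le t_k\widehat w_i\wedge\tau,\ |U_i|\le u_0\},\qquad F_k'=\sum_{i\in\mathcal H_0}I_{i,k}.$$
We first check that replacing $F_k$ by $F'_k$ costs little. If $k\ge cn$ and $P_i\le t_kb$, then $k/n\ge(P_i\vee c)/b$. Thus
$$\Delta:=\max_{k\ge cn}\frac{F_k-F_k'}k\le\frac bn\sum_{i\in\mathcal H_0}\frac{\mathbb 1\{|U_i|>u_0\}}{P_i\vee c}.$$
The variable $U_i-\rho Z_i$ is independent of $Z_i$ and has variance at most $1$. Split according to whether $\rho|Z_i|>\sqrt{2r_1L}$. The Gaussian tail bound and the identity $\mathbb E(P_i\vee c)^{-1}=1+L$ give
$$\mathbb E\Delta\le b\Big(c^{r_1/\rho^2-1}+(1+L)\,c^{(\sqrt{r_2}-\sqrt{r_1})^2}\Big)\le Cc^\delta.\tag{14}$$

#### 5.2.2 Replacing rejections by bounded variables

Set $k_*=\lfloor n^{\sigma^2/2}\rfloor$ and $a=bt_{k_*}\le bn^{-(1+\rho^2)/2}$. For a null $i$, let $\ell_i(x\mid u)$ be the conditional density of $P_i$ given $U_i=u$, and let
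$$D_i(u)=\Pr(a<P_i\le\tau\mid U_i=u).$$
Define
$$X_i(x)=\mathbb 1\{|U_i|\le u_0,\ a<P_i\le\tau\}\frac{\ell_i(x\mid U_i)}{D_i(U_i)}\quad\text{for }0<x\le\tau,$$
and $X_i(x)=0$ for $x>\tau$.

**Lemma 2.** *We have $\mathbb EX_i(x)\le1$ and $X_i(x)\le Cc^{-r_2}$. For every nonnegative measurable function $h$ of $(P_j)_{j\ne i}$ and every $k\in[n]$,*
$$\frac1k\mathbb E[h\,I_{i,k}]=\frac\alpha n\,\mathbb E\Big[h\int_0^{\widehat w_i}X_i(t_kv)\,dv\Big].\tag{15}$$

*Proof.* Since $P_i$ is uniform, $\mathbb EX_i(x)\le\mathbb E\ell_i(x\mid U_i)=1$.

Both integrands in (15) vanish unless $P_i\le\tau$. In that case $\widehat w=\widehat w(P_{i\to0})$ by (1), and $\widehat w(P_{i\to0})$ is a function of $Z_{-i}$. Condition on $(U_i,Z_{-i})$ and use (13). Both sides become the expectation of
$$\frac hk\,\mathbb 1\{|U_i|\le u_0\}\int_0^{t_k\widehat w_i(P_{i\to0})\wedge\tau}\ell_i(x\mid U_i)\,dx.$$

It remains to bound $X_i$. For a one-sided test, with $z=\bar\Phi^{-1}(x)$ and $\phi=\Phi'$,
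$$\ell_i(x\mid u)=\frac{\phi((u-\rho z)/\sigma)}{\sigma\phi(u)}=\frac1\sigma\exp\Big(\frac{2\rho uz-\rho^2z^2-\rho^2u^2}{2\sigma^2}\Big).\tag{16}$$
For a two-sided test, average this expression over $z=\pm\bar\Phi^{-1}(x/2)$. In both cases, $\ell_i(x\mid u)\le e^{u^2/2}/\sigma\le c^{-r_2}/\sigma$ for $|u|\le u_0$.

Let $z_\tau$ be the largest solution of $f_i(z)=\tau$. If $U_i=u\in[0,u_0]$ and $\sigma V_i\in[|z_\tau|,|z_\tau|+1]$, then
$$\tau\ge P_i\ge\bar\Phi\big(\rho\sqrt{2\log n}+|z_\tau|+1\big)=n^{-\rho^2+o(1)}>a.$$
Hence $D_i(u)\ge1/C$ for these $u$. By symmetry, the same holds for $u\in[-u_0,0]$ when the test is two-sided.

Finally, take a one-sided test and $u\in[-u_0,0)$. By (16), $\ell_i(x\mid u)\le C\ell_i(\tau\mid u)$ for $x\le\tau$. Integrating over $z\in[z_\tau,z_\tau+(1+|u|)^{-1}]$ gives $D_i(u)\ge\ell_i(\tau\mid u)/(C(1+|u|))$. The ratio $\ell_i/D_i$ is thus at most $C(1+u_0)\le Cc^{-r_2}$. □

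Now define
$$\Lambda_k=\frac1n\sum_{i\in\mathcal H_0}\int_0^{\widehat w_i}X_i(t_kv)\,dv.$$
Under either alternative in (2),
$$\frac1n\sum_{i\in\mathcal H_0}\widehat w_i\le1+\frac\tau{1-\tau}\Big(\frac1n\sum_{i\in\mathcal H_0}\widehat w_i\Big(\frac{\mathbb 1\{P_i\le\tau\}}\tau-1\Big)\Big)_+.\tag{17}$$
Apply Lemma 1 twice, taking $Y_{i,k}\equiv1$ for the non-nulls.

- For $\Lambda_k-\frac1n\sum_{i\in\mathcal H_0}\widehat w_i$, take $Y_{i,k}(v)=X_i(t_kv)$, $M=Cc^{-r_2}$ and $p=c^r$. Then $\gamma\le Cc^\delta$, because $r>r_2$.
- For the last term of (17), take $Y_{i,k}(v)=\mathbb 1\{P_i\le\tau\}/\tau$, $M=1/\tau$ and $p=p'$. Then $\sqrt\gamma\le Cp'^{1/3}$.

Adding the two bounds gives
$$\mathcal E:=\mathbb E\big(\max_k\Lambda_k-A\big)_+\le C\big(c^\delta+p'^{1/3}\big).\tag{18}$$

#### 5.2.3 Bounding the FDP for short lists

Let $k_i=\widehat k(P_{i\to0})$. If $i$ is rejected, then lowering $P_i$ to zero changes neither the weights nor any $N_k$ with $k\ge\widehat k$. So $\widehat k=k_i$ in that case. By (15),
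$$\mathbb E\Big[\frac{F'_{\widehat k}}{\widehat k};\,1\le\widehat k\le k_*\Big]\le\frac\alpha n\sum_{i\in\mathcal H_0}\sum_{k=1}^{k_*}\mathbb E\Big[\mathbb 1\{k_i=k\}\int_0^{\widehat w_i}X_i(t_kv)\,dv\Big].$$
A term on the right can be nonzero only when $a<P_i\le\tau$ and $k_i\le k_*$. On this event, lowering $P_i$ to zero preserves the weights, so $\widehat k\le k_i\le k_*$. It also raises each $N_k$ with $k\le k_*$ by exactly one. Consequently
$$k_i=K':=\max\{1\le k\le k_*:N_k+1\ge k\},$$
and $K'$ does not depend on $i$. The right side is therefore at most $\alpha\,\mathbb E[\Lambda_{K'};\widehat k\le k_*]$. We conclude that
$$\mathbb E[\mathrm{FDP};\,cn\le\widehat k\le k_*]\le\alpha A\Pr(\widehat k\le k_*)+\alpha\mathcal E+\mathbb E\Delta.\tag{19}$$

#### 5.2.4 Bounding the FDP for long lists

For long lists, we replace $\widehat k$ by a random index that is insensitive to any one hidden p-value. This use of exponential weights follows the stability arguments of adaptive data analysis [1].

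Let $\mathcal K=\{k\in[n]:k>k_*,\ k\ge cn\}$ and $\eta=k_*^{-1/2}$. For $k\in\mathcal K$, put
$$s_k=\frac{F_k}k-\alpha A,\qquad\omega_k(P)=\frac{e^{s_k/\eta}}{1+\sum_{j\in\mathcal K}e^{s_j/\eta}}.$$
A distribution on at most $n+1$ points has entropy at most $\log(n+1)$, so
$$0\vee\max_{k\in\mathcal K}s_k\le\sum_{k\in\mathcal K}\omega_ks_k+\eta\log(n+1).\tag{20}$$

If $P_i\le\tau$, lowering it to zero increases each $s_k$ by an amount in $[0,1/k_*]$. Hence $\omega_k(P_{i\to0})/\omega_k(P)\in[e^{-\eta},e^\eta]$. Apply (15) with $h=\omega_k(P_{i\to0})$ and sum over the nulls to obtain
$$\mathbb E[\omega_kF'_k/k]\le\alpha e^{2\eta}\,\mathbb E[\omega_k\Lambda_k].$$
Since $\sum_k\omega_k\le1$,
$$\mathbb E\sum_{k\in\mathcal K}\omega_ks_k\le\mathbb E\Delta+\alpha e^{2\eta}\mathcal E+\alpha A(e^{2\eta}-1).$$
We have $A\le C$ by (4), and $\eta\log(n+1)\le Cn^{-\delta}\le Cc^\delta$. Thus (20) gives
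$$\mathbb E[\mathrm{FDP};\,\widehat k\in\mathcal K]\le\alpha A\Pr(\widehat k>k_*)+\mathbb E\Delta+C\mathcal E+Cc^\delta.$$
Adding (19), and using (14) and (18), proves (12) and hence Theorem 1. □

## 6 Discussion

Under independence, SABHA may use any class that cannot fit noise on all $n$ hypotheses. Under well-conditioned dependence, the class must also be unable to fit a random subset of about $n^{1-\rho^2}k^{\rho^2}$ hypotheses, where $k$ is the length of the shortest list that will be reported. Validity can be restored by simplifying the class or by declining to report short lists, and Theorem 1 gives the trade-off between the two.

Several questions remain. We have not treated the boundary $\kappa=\kappa_*$, and our constants are not designed for numerical use. The lower bound uses one-sided tests and negative correlations, so narrower models may allow a larger $\kappa_*$. The exact threshold for a particular rule, such as maximum likelihood, is also open.

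## A Proof of Theorem 2

Put $p=c^r$, so that $p\to0$ and $np\to\infty$. Fix $\eta>0$. We construct a model and a rule using auxiliary randomness independent of $Z$, and remove that randomness at the end.

### A.1 Construction

**Fixing the average weight** Partition $\mathcal W$ into at most $1+b/\eta$ nonempty slices, on each of which $\bar w$ varies by at most $\eta$. By the Efron–Stein inequality, the supremum of $\frac1n\sum_i(B_i/p-1)w_i$ over any slice has variance at most $b^2/(np)\to0$. Some slice $\mathcal W'$ therefore satisfies $\mathrm{Rad}_p(\mathcal W')\ge\mathrm{Rad}_p(\mathcal W)-o(1)$.

Let $\mu'=\mu(\mathcal W')$. For each $B\in\{0,1\}^n$, choose $w^*(B)\in\mathcal W'$ within $\eta$ of the supremum. Then
$$\mathbb E\frac1{np}\sum_iB_iw_i^*(B)\ge\mu'-2\eta+\mathrm{Rad}_p(\mathcal W)-o(1).\tag{21}$$

**The model** Choose a set $J$ with $cn\le|J|\le cn+2$ and $n-|J|$ even. Its members are non-nulls with $P_i=0$, so $\widehat k\ge cn$ always.

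Split the remaining indices into pairs $\{i,i'\}$. Set $\Sigma_{ii'}=-\rho$, and set all other off-diagonal entries to zero. The condition number is $(1+\rho)/(1-\rho)=\kappa$.

Independently declare each pair null with probability $\pi_0=1/(\mu'+\eta)$. Null pairs use $P_i=\bar\Phi(Z_i)$. In the other pairs both p-values equal $\tau$, and these are never rejected because $\alpha b<\tau$.

**The rule** In a null pair, let $E_i=\{P_i\le\tau,\ P_{i'}>1-p/2\}$. For large $n$, the events $E_i$ and $E_{i'}$ are disjoint, and each has probability at most $p/2\le p(1-p)$.

Set $(B_i,B_{i'})=(1,0)$ on $E_i$, and $(B_i,B_{i'})=(0,1)$ on $E_{i'}$. Otherwise, draw $(B_i,B_{i'})$ from an auxiliary distribution, chosen so that overall $B_i$ and $B_{i'}$ are independent Bernoulli$(p)$. For the non-nulls, draw independent Bernoulli$(p)$ variables. The whole vector $B$ is then i.i.d.

Use $\widehat w=w^*(B)$ if this vector satisfies the inequality in (2), and $\widehat w=\mathbf 1$ otherwise. For each value of the auxiliary variables, this rule is admissible.

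### A.2 Bounding the FDR from below

Fix $i\notin J$, and let $B^{(i)}$ be $B$ with $(B_i,B_{i'})$ replaced by $(1,0)$. Suppose the pair is null and $E_i$ occurs. Then $\widehat w$ and $\widehat k(P_{i\to0})$ agree with quantities $w^{(i)}$ and $k_i$ determined by the variables outside the pair. If also $P_i\le t_{k_i}w_i^{(i)}$, then $i$ is rejected and $\widehat k=k_i$.

Choose $r'\in(r/\rho^2,1)$ and put $x_0=c^{r'}$. The following three facts hold uniformly in $i$.

**(a)** For a null pair, $\inf_{0<x\le x_0}\Pr(E_i\mid P_i\le x)\to1$. Indeed, $-Z_{i'}$ is $\rho Z_i$ plus an independent $\mathcal N(0,\sigma^2)$ variable, and
$$\rho\bar\Phi^{-1}(x_0)-\bar\Phi^{-1}(p/2)\sim\big(\rho\sqrt{r'}-\sqrt r\big)\sqrt{2\log(1/c)}\to\infty.$$

**(b)** $\Pr(k_i>nx_0)\to0$. The event $k_i=k$ requires at least $k-|J|-1$ null p-values outside the pair to be at most $\alpha bk/n$. Their number is a sum of independent variables in $[0,2]$, with mean at most $\alpha bk$. We have $\alpha b<1$ and $|J|+1=o(nx_0)$. So Chernoff's inequality bounds the probability by $\sum_{k>nx_0}e^{-k/C}\to0$.

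**(c)** $\Pr\big(w^{(i)}=w^*(B^{(i)})\big)\to1$. Given $B^{(i)}$, the other pairs are independent. Each index $j$ in a pair with $B_j=B_{j'}=0$ satisfies
$$\Pr(P_j>\tau\mid B^{(i)})\le\pi_0(1-\tau)/(1-p)^2.$$
The remaining pairs contain at most $2np+2$ indices in expectation. By Chebyshev's inequality,
$$\frac1{n(1-\tau)}\sum_jw^*_j(B^{(i)})\mathbb 1\{P_j>\tau\}\le\pi_0\mu'+o_{\Pr}(1),$$
whatever the values of $P_i$ and $P_{i'}$. Since $\pi_0\mu'\le b/(b+\eta)<1$, the inequality in (2) holds with probability tending to one.

Condition on the variables outside the pair and apply (a). The contribution of $i$ to the FDR is at least
$$\frac{\alpha\pi_0}n(1-o(1))\,\mathbb E\big[w_i^{(i)}\mathbb 1\{k_i\le nx_0\}\big]\ge\frac{\alpha\pi_0}n\Big(\mathbb Ew_i^*(B^{(i)})-o(1)\Big),$$
where the inequality uses (b) and (c). Also, $\mathbb Ew^*_i(B^{(i)})\ge\mathbb E[B_iw_i^*(B)]/p-bp$. Summing over $i\notin J$ and using (21) gives
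$$\mathrm{FDR}_c\ge\alpha\,\frac{\mu'-2\eta+\mathrm{Rad}_p(\mathcal W)}{\mu'+\eta}-o(1)\ge\alpha\Big(1-3\eta+\frac{\mathrm{Rad}_p(\mathcal W)}{\mu(\mathcal W)+\eta}\Big)-o(1).$$
Some fixed value of the null labels and auxiliary draws does at least as well as this average. That value specifies a model (3) and a deterministic admissible rule. Since $\eta$ was arbitrary, the theorem follows. □

## B Calculations for the applications

We use one consequence of Theorem 2 twice. Let $p=c^r$ with $r\in(r_-,\rho^2)$. Suppose that a map $B\mapsto w(B)\in\mathcal W$ satisfies
$$\mathbb E\,\bar w(B)\to1,\qquad\frac1{np}\sum_iB_i(w_i(B)-1)\to\Gamma\ \text{ in probability}.\tag{22}$$
For a sufficiently slow sequence $\eta_n\to0$, the subclass $\{w\in\mathcal W:\bar w\le1+\eta_n\}$ contains $w(B)$ with probability tending to one. It also contains $\mathbf 1$, so its biased complexity is at least $\Gamma-o(1)$. Applying Theorem 2 to this subclass gives $\liminf\mathrm{FDR}^*_c\ge\alpha(1+\Gamma)$.

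### B.1 Ordered structure

*Proof of Proposition 1.* Each $(w-\mathbf 1)/(b-1)$ is a convex combination of indicators of initial segments. By Doob's inequality,
$$\mathrm{Rad}_p\le\frac bn\,\mathbb E\max_{0\le k\le n}\sum_{i\le k}(B_i/p-1)\le\frac{2b}{\sqrt{np}}.$$
Now apply (6) with $c=1/n$. □

### B.2 Group structure

*Proof of Proposition 2.* Let $S_j$ be the sum of $B_i/p-1$ over group $j$. Then $\mathrm{Rad}_p=\frac{b-1}n\sum_j\mathbb E(S_j)_+$. Each $S_j$ has mean zero, is at least $-n_j$, and has variance at most $n_j/p$. This proves (8).

Since $\min_jn_j\to\infty$, (4) and (8) give $\mathrm{Rad}\to0$. For $r\in(\rho^2,r_+)$, (8) gives $\mathrm{Rad}_{c^r}\le(b-1)\nu+o(1)$. The upper bound follows from (7).

For the lower bound, let $w(B)$ equal $b$ on each group of size at most $c^{-r_-}$ that contains an index with $B_i=1$. Let it equal $1$ elsewhere. Then $\mathbb E\bar w(B)-1\le bpc^{-r_-}\to0$, and (22) holds with $\Gamma=(b-1)\nu$. □

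*Proof of Proposition 3.* The eigenvalues of $\Sigma$ are $1-g^{-2}$ and $1+(g-1)g^{-2}$. Also, $\mathrm{Rad}\to0$ by (4) and (8).

Let $\mathcal A$ be the event $\#\{i:P_i>\tau\}\le n(1-\tau)$. Let $\mathcal B$ be the event that some group has all its p-values at most $\tau$, and one of them at most $\alpha b/n$. On $\mathcal A$, such a group receives weight $b$, because raising its weight increases the likelihood and does not affect the constraint. Hence $\mathrm{FDP}=1$ on $\mathcal A\cap\mathcal B$.

Write each $Z_i$ as a positive combination of a group factor and an individual noise, all independent. Both events are increasing in these variables, so Harris's inequality gives $\mathrm{FDR}\ge\Pr(\mathcal A)\Pr(\mathcal B)$.

The group counts of p-values above $\tau$ are i.i.d. and bounded by $g$, with variance at least $g\tau(1-\tau)$. Lindeberg's theorem gives $\Pr(\mathcal A)\to1/2$.

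Let $z_n=\bar\Phi^{-1}(\alpha b/n)\sim\sqrt2\,g^{5/2}$. The event $Z_i\in[z_n,z_n+1]$ has probability $(1-o(1))\alpha b/n$. Given such a value of $Z_i$, each other score in the group has mean $(1+o(1))\sqrt{2g}$ and variance at most $1$. By a union bound, all of them lie in $[\bar\Phi^{-1}(\tau),z_n)$ with probability $1-o(1)$.

The resulting events are disjoint for different $i$ in one group. Each group therefore produces $\mathcal B$ with probability at least $(1-o(1))\alpha b/d$. Since the groups are independent, $\liminf\Pr(\mathcal B)\ge1-e^{-\alpha b}$. □

### B.3 Low total variation

*Proof of Proposition 4.* In either class, $\sum_{(i,j)\in E}|w_i-w_j|\le b^2m$. Following Padilla et al. [16], order the vertices by a depth-first search of a spanning tree. The search crosses each tree edge twice, so the variation of $w$ along this order is at most $2b^2m$.

Put $s=np$. By (4), we may assume $m\le s$. Divide the order into $d=\lceil m^{2/3}s^{1/3}\rceil$ intervals, each of length at most $2n/d$. Let $w^+$ replace $w$ by its maximum on each interval. Then
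$$\frac1n\sum_i(B_i/p-1)w_i\le\frac1n\sum_i(B_i/p-1)w_i^++\frac1n\sum_i(w_i^+-w_i).$$
The last term is at most $4b^2m/d$. By (8) and the Cauchy–Schwarz inequality,
$$\mathrm{Rad}_p\le b\sqrt{d/s}+4b^2m/d\le6b^2(m/s)^{1/3}.$$
If $m\le nc^{r_+}$, the claimed control follows from (6) with $r\in(\rho^2,r_+)$.

Finally, suppose that the degrees are bounded and $nc^{r_-}\le m=o(n)$. The bound at $p=1/2$ gives $\mathrm{Rad}\to0$, so (4) and (7) give $\limsup\mathrm{FDR}^*_c\le\alpha b$.

For $p=c^r$ with $r\in(r_-,\rho^2)$, we have $np=o(m)$. The vector $\mathbf 1+(b-1)B$ therefore belongs to both classes with probability tending to one. Let $w(B)$ be this vector when it does, and $\mathbf 1$ otherwise. Then (22) holds with $\Gamma=b-1$, which gives the matching lower bound. □
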